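\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm,natbib,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\def\PP{\mathbb{P}}\def\EE{\mathbb{E}}\def\RR{\mathbb{R}}
\def\R{\mathcal{R}}\def\G{\mathcal{G}}\def\E{\mathcal{E}}\def\M{\mathcal{M}}
\def\X{\bm{X}}\def\Y{\bm{Y}}\def\Z{\bm{Z}}\def\W{\bm{W}}\def\U{\bm{U}}
\def\bI{\bm{I}}\def\1{\bm{1}}\def\T{\top}\def\op{{\rm op}}
\def\sw{\Sigma_W}\def\sx{\Sigma_X}\def\wh{\widehat}\def\wt{\widetilde}
\def\TV{{\rm TV}}\def\MI{{\rm MI}}\def\Si{{\rm Si}}\def\tr{{\rm tr}}

\begin{document}
\title{The price of unknown noise correlation in latent factor regression:\\ exact optimality of PCR and a critical sample size}
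\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-0.6in}

\begin{abstract}
We study prediction of a response from $p$ features under a latent factor regression model whose feature noise has an unknown covariance matrix. Bing, Bunea, Strimas-Mackey and Wegkamp bounded the excess risk of Principal Component Regression (PCR) in this model and identified a benchmark below which no linear predictor can go. The two can differ by the condition number $\kappa$ of the noise covariance. We determine how many observations are needed to close this gap.

For Gaussian data with pervasive factors, and at most $s\le c_0p$ non-zero entries per row of the noise covariance, the critical sample size is $n_*=p+s^2/\log(e+s^2/p)$. Without sparsity it is $p^2$. If $p\ll n\ll n_*$, every predictor, linear or not, exceeds the benchmark in the worst case by the factor $(\kappa+1)^2/(4\kappa)$, and PCR attains exactly this factor. If $n\gg n_*$, the optimal factor is one. More generally, for $n\gtrsim p$ the minimax rate of the difference between the excess risk and the benchmark is $p^{-1}\min(1,n_*/n)$. Under sparsity it is attained by a new least squares predictor on $2K$ linear combinations of the features, where $K$ is the number of factors. The lower bounds extend to weak factors and to $p>n$.
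\end{abstract}

\section{Introduction}

We observe $n$ independent copies of a pair $(X,Y)\in\RR^p\times\RR$, collected in $\X\in\RR^{n\times p}$ and $\Y\in\RR^n$, from the factor regression model
\begin{equation}\label{model}
Y=Z^\T\beta+\varepsilon,\qquad X=AZ+W .
\end{equation}
The latent vector $Z\in\RR^K$ and the noise terms $W$ and $\varepsilon$ are centered and independent, with ${\rm Cov}(W)=\sw$ and ${\rm Var}(\varepsilon)=\sigma^2$. A predictor $\wh f$ is judged by its risk $\R(\wh f)=\EE_*[(Y_*-\wh f(X_*))^2]$, where $\EE_*$ averages over a new pair $(X_*,Y_*)$ only.

\citet{BBSW} analyzed the predictors
\begin{equation}\label{predB}
x\mapsto x^\T\wh B(\X\wh B)^+\Y,\qquad \wh B=\wh B(\X)\in\RR^{p\times q},
\end{equation}
whose risk we write as $\R(\wh B)$. PCR is the case $\wh B=\U_k$, the matrix of the $k$ leading eigenvectors of $\X^\T\X$. When $k$ is chosen by an elbow rule, their Corollary 4 gives, with high probability,
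\begin{equation}\label{source}
\R(\U_k)-\sigma^2\lesssim (K+\log n)\frac{\sigma^2}{n}+\Big(\|\sw\|_\op+\frac{\tr(\sw)}{n}\Big)\beta^\T(A^\T A)^{-1}\beta .
\end{equation}
Their Lemma 1 supplies a benchmark. When the signal-to-noise ratio is large, the best linear predictor has excess risk close to
\begin{equation}\label{bench0}
\beta^\T(A^\T\sw^{-1}A)^{-1}\beta .
\end{equation}

Even for $n\gg p$, the second term of (\ref{source}) can exceed (\ref{bench0}) by the condition number of $\sw$. The best linear predictor uses the correlations in $W$ to cancel noise, and PCR ignores them. It is natural to try to improve (\ref{source}) by learning these correlations. If $W$ were observed, its sample covariance would be consistent in operator norm as soon as $n\gg p$, so one might expect that this sample size is enough.

We show that it is not. For a long range of sample sizes beyond $p$, no method improves on PCR in the worst case, even by a constant factor. We also find where this range ends.

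\subsection{Contributions and organization of the paper}

The setting is given in Definition \ref{def}. For this summary, suppose that the factors are pervasive, that the eigenvalues of $\sw$ lie in an interval whose endpoints have ratio $\kappa$, and that each row of $\sw$ has at most $s$ non-zero entries. The \emph{regret} of a predictor is its risk minus that of the best linear predictor.

\medskip\noindent
{\bf 1. A lower bound for all predictors.} Theorem \ref{thm_lower} in Section \ref{sec_lower} shows that the worst-case regret is at least of order $p^{-1}(1\wedge n_*/n)$, with $n_*$ as in Table \ref{tab}. The hard instances have bounded absolute row sums in $\sw$, so the usual weak dependence assumption does not exclude them.

\medskip\noindent
{\bf 2. Exact optimality of PCR.} Theorem \ref{thm_exact} in Section \ref{sec_pcr} shows that, for $p\ll n\ll n_*$, the minimax ratio of the excess risk to the benchmark tends to $(\kappa+1)^2/(4\kappa)$, and that PCR attains it. The factor of order $\kappa$ between (\ref{source}) and (\ref{bench0}) is therefore a property of the problem.

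\medskip\noindent
{\bf 3. A predictor that attains the lower bound.} In Section \ref{sec_upper} we construct a matrix $\wh B(\X)$ with $2K$ columns for which (\ref{predB}) has the optimal regret. In particular, its excess risk equals the benchmark plus $O_P(1/n)$ when $s\lesssim\sqrt p$. By Theorem \ref{thm_lower}, no predictor has this property uniformly when $s\gg\sqrt p$ and $n\gg p$.

\medskip
Section \ref{sec_existing} compares these results with earlier work. The proofs are in the Appendix.

\begin{table}[h]
\centering\renewcommand{\arraystretch}{2}
\begin{tabular}{|c|c|c|c|}\hline
Row sparsity of $\sw$ & Order of $n_*$ & Minimax regret & Attained by\\\hline
$s\le\sqrt p$ & $p$ & $1/n$ & Theorem \ref{thm_upper}\\\hline
$\sqrt p\le s\le c_0p$ & $\dfrac{s^2}{\log(es^2/p)}$ & $\dfrac1p\wedge\dfrac{s^2}{np\log(es^2/p)}$ & Theorem \ref{thm_upper}\\[4pt]\hline
unrestricted & $p^2$ & $\dfrac1p\wedge\dfrac pn$ & PCR or least squares\\[4pt]\hline
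\end{tabular}
\caption{Minimax regret for pervasive factors and $n\ge C_0p$.}\label{tab}
\end{table}

\paragraph{Notation} We write $\|v\|$ for the Euclidean norm and $[p]=\{1,\dots,p\}$. For a matrix $M$, we use $\|M\|_\op$ and $\|M\|_F$ for the operator and Frobenius norms, $\sigma_k(M)$ and $\lambda_k(M)$ for the $k$th largest singular value and eigenvalue, $M^+$ for the pseudoinverse and $P_M$ for the projection onto its range. Its $j$th row is $M_{j\cdot}$, and $M_I$ consists of the rows in $I$. Positive constants $c,C,c_0,C_0,\dots$ depend only on the quantities $K,L,\rho,\sigma$ of Definition \ref{def}, and $c,C$ may change between occurrences. Throughout, $p$ is larger than such a constant.

\section{Bounding the regret from below}\label{sec_lower}

\subsection{Preliminaries}

Fix an integer $K\ge1$ and numbers $L\ge2(K+1)$, $\rho\in(0,1)$ and $\sigma>0$.

\begin{definition}\label{def}
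Under $\PP_\theta$, with $\theta=(A,\beta,\sw)$, model (\ref{model}) holds with $Z\sim N(0,\bI_K)$, $W\sim N(0,\sw)$ and $\varepsilon\sim N(0,\sigma^2)$. For $s\in[p]$ and $1\le\lambda\le p$, the class $\Theta(s,\lambda)$ consists of all $\theta$ such that
\begin{enumerate}
\item[(1)] $\max_j\|A_{j\cdot}\|^2\le\lambda/p$, \ $\lambda_K(A^\T A)\ge\lambda/L$ \ and \ $1/2\le\|\beta\|\le1$;
\item[(2)] $\|\sw-\bI_p\|_\op\le\rho$;
\item[(3)] each row of $\sw$ has at most $s$ non-zero entries.
\end{enumerate}
\end{definition}

The parameter $\lambda$ is the strength of the factors, and $\lambda=p$ is the pervasive case of \citet{SW}. Condition (3) is void when $s=p$. Condition (2) allows condition numbers up to $\kappa=(1+\rho)/(1-\rho)$. The class is contained in the sub-Gaussian model of \citet{BBSW}, so our lower bounds apply to that model as well.

\subsection{Benchmark and regret}

Let $\sx=AA^\T+\sw$. The regression function is $\EE[Y|X]=X^\T\alpha^*$, where, by the Woodbury identity,
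\begin{equation}\label{alpha}
\alpha^*=\sw^{-1}A(\bI_K+A^\T\sw^{-1}A)^{-1}\beta .
\end{equation}
Every predictor therefore satisfies $\R(\wh f)-\sigma^2=b(\theta)+\Delta(\wh f)$, with
\[
b(\theta)=\beta^\T(\bI_K+A^\T\sw^{-1}A)^{-1}\beta,\qquad \Delta(\wh f)=\EE_*\big[(\wh f(X_*)-X_*^\T\alpha^*)^2\big].
\]
We call $b(\theta)$ the benchmark and $\Delta(\wh f)$ the regret. On $\Theta(s,\lambda)$ we have $b(\theta)\asymp1/\lambda$, and the ratio of (\ref{bench0}) to $b(\theta)$ is $1+O(1/\lambda)$. Identifying a vector $\alpha$ with the predictor $x\mapsto x^\T\alpha$, we have
\begin{equation}\label{linrisk}
\R(\alpha)-\sigma^2=\|A^\T\alpha-\beta\|^2+\alpha^\T\sw\alpha,\qquad \Delta(\alpha)=(\alpha-\alpha^*)^\T\sx(\alpha-\alpha^*).
\end{equation}

\subsection{Lower bound of the regret}

Define the critical sample size
\begin{equation}\label{nstar}
n_*=\begin{cases}p\lambda\wedge\Big(p+\dfrac{s^2}{\log(e+s^2/p)}\Big),& s<p,\\[6pt] p\lambda,& s=p.\end{cases}
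\end{equation}
All infima below are taken over measurable predictors, which may depend on $s$, $\lambda$ and the constants of Definition \ref{def}.

\begin{thm}\label{thm_lower}
Suppose that $s\ge\sqrt p$ or $\lambda=p$. Then, for every $n\ge1$,
\[
\inf_{\wh f}\sup_{\theta\in\Theta(s,\lambda)}\PP_\theta\Big\{\Delta(\wh f)\ge\frac c\lambda\Big(1\wedge\frac{n_*}n\Big)\Big\}\ge\frac14 .
\]
The same holds if the class is further restricted by $\max_j\sum_k|[\sw]_{jk}|\le23$.
\end{thm}

To see where $n_*$ comes from, take $K=1$ and $\lambda=p$. Suppose that half of the features have loading one, and consider a feature $j$ in the other half. Its covariance with each feature $k$ in the first half is $A_j+[\sw]_{jk}$.
\begin{itemize}
\item If the entries $[\sw]_{jk}$ have a sum of constant order, then $X_j$ helps to cancel noise. The sign with which it should be used is determined by that sum.
\item A loading $A_j$ of order $1/p$ is enough to offset this sum in the covariance of $X$. The response reveals so small a loading only when $n\gtrsim p^2$.
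\item Under sparsity, $A_j$ is also the common value of all but $s$ of these covariances, each observed with error $n^{-1/2}$. For $s\ge\sqrt p$, such a value can be located only to within $(s/p)\{n\log(es^2/p)\}^{-1/2}$. This falls below $1/p$ when $n$ exceeds the order of $n_*$.
\end{itemize}

\section{Optimality of Principal Component Regression below the critical sample size}\label{sec_pcr}

We begin with the regret of PCR and of ordinary least squares, which is the case $\wh B=\bI_p$. These bounds are routine.

\begin{prop}\label{prop_pcr}
Let $n\ge C_0p$, $u\ge1$ and $\theta\in\Theta(p,\lambda)$. With probability at least $1-2e^{-u}-C/p$,
\[
\Delta(\U_K)\le Cu/\lambda\qquad\text{and}\qquad\Delta(\bI_p)\le Cup/n .
\]
\end{prop}

Hence Theorem \ref{thm_lower} is sharp for $n\ge C_0p$ whenever $n_*\asymp p\lambda$: one uses PCR if $n\le p\lambda$ and least squares otherwise. This covers unrestricted noise for every factor strength. The next theorem shows that below $n_*$ even the leading constant of PCR is optimal. Put
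\[
\Lambda=\frac1{1-\rho^2}=\frac{(\kappa+1)^2}{4\kappa}.
\]

\begin{thm}\label{thm_exact}
Fix $\eta>0$ and consider a sequence of values $(n,p,s,\lambda)$.
\begin{enumerate}
\item[(a)] If $n\vee p=o(n_*)$, then
\[
\inf_{\wh f}\sup_{\theta\in\Theta(s,\lambda)}\PP_\theta\big\{\R(\wh f)-\sigma^2\ge(\Lambda-\eta)\,b(\theta)\big\}\to1 .
\]
The same holds under the restriction on row sums in Theorem \ref{thm_lower}.
\item[(b)] If $p=o(n)$ and $\lambda\to\infty$, then
\[
\sup_{\theta\in\Theta(p,\lambda)}\PP_\theta\big\{\R(\U_K)-\sigma^2\ge(\Lambda+\eta)\,b(\theta)\big\}\to0 .
\]
\end{enumerate}
\end{thm}

\begin{remark}
Take $s=\lambda=p$ and $n\asymp p^{3/2}$. The terms of (\ref{source}) that involve $n$ are then $o(b(\theta))$. Since $\Lambda\ge\kappa/4$, no predictor satisfies a version of (\ref{source}) in which the remaining term is replaced by (\ref{bench0}) times a factor of smaller order than $\kappa$. This holds although $n/p\to\infty$. Part (a) also covers every $n\le p$, provided that $\lambda\to\infty$ and $s/\sqrt p\to\infty$.
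\end{remark}

\section{Attaining the benchmark under sparse noise correlation}\label{sec_upper}

In this section $\lambda=p$ and $K$ is known.

\subsection{Construction of the predictor}

The sample second moment matrix has an exact decomposition $S=FF^\T+\wt\Sigma$. Here $F\in\RR^{p\times K}$ is an unobserved sample version of $A$, and $\wt\Sigma$ is a Wishart matrix with mean $\sw$ that is independent of $F$. The matrices $S^{-1}F$ and $\wt\Sigma^{-1}F$ have the same range, which nearly contains $\alpha^*$ by (\ref{alpha}). It is therefore enough to estimate the range of $F$, and we do not estimate $\sw$. The leading eigenspace of $S$ is of no use for this purpose, since $S^{-1}$ maps it to itself and we would recover PCR.

Instead, we express each row of $F$ in terms of $K$ anchor rows. If a vector $w$ with $K+1$ non-zero entries satisfies $F^\T w=0$, then $Sw$ is the sparse vector $\sw w$ plus noise. We search for such vectors with the score function
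\begin{equation}\label{psi}
\psi(x;v)=\int_0^t\frac{\sin(yx)}{y}\,e^{y^2v/2}\,dy ,
\end{equation}
where $t\ge1$ is a tuning parameter. If $\xi\sim N(x,v)$, then $\EE\psi(\xi;v)=\Si(tx)$, where $\Si(x)=\int_0^xy^{-1}\sin y\,dy$. The mean score is bounded by $2$ and has slope $t$ at the origin. So the bias caused by the non-zero entries of $\sw w$ decreases like $1/t$, at the cost of a variance exponential in $t^2$.

Split the sample into two halves. Let $S'$ and $S$ be the matrices $\sum_iX_iX_i^\T$ of the two halves, each divided by its number of observations minus $K$. Write $N$ for the divisor of $S$, and $S_{(K)}$ for the best rank $K$ approximation of $S$.
\begin{enumerate}
\item Choose $I\subset[p]$ with $|I|=K$ to maximize $\sigma_K(S'_I)$. For $j\notin I$ and $\gamma\in\RR^K$, let $w_j(\gamma)\in\RR^p$ equal $1$ at $j$, $-\gamma$ on $I$, and $0$ elsewhere.
\item For each $j\notin I$, let $\wt\gamma_j$ minimize $\|Sw_j(\gamma)\|_1$, and put $\wh v_{jk}=[S-S_{(K)}]_{kk}\cdot w_j(\wt\gamma_j)^\T Sw_j(\wt\gamma_j)$.
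\item Let $\wh\gamma_j$ minimize, over $\|\gamma-\wt\gamma_j\|\le t/\sqrt N$, the norm of
\[
\Psi_j(\gamma)=\sum_{k=1}^pS_{Ik}\,\psi\big(\sqrt N\,[Sw_j(\gamma)]_k;\ \wh v_{jk}\big)\in\RR^K .
\]
\item Let $\wh\Gamma\in\RR^{p\times K}$ have $\wh\Gamma_I=\bI_K$ and rows $\wh\gamma_j^\T$ for $j\notin I$. Predict by (\ref{predB}) on the whole sample with
\[
\wh B=[\,\U_K,\ S^{-1}\wh\Gamma\,].
\]
\end{enumerate}

\subsection{Upper bound of the regret}

\begin{thm}\label{thm_upper}
There are constants $c_0,C_0,C$ with the following property. Let $s\le c_0p$, $n\ge C_0p$ and $t\in[t_*,2t_*]$, where $t_*^2=C_0+c_0\log(e+s^2/p)$. Then, for all $u\ge1$ and $\theta\in\Theta(s,p)$,
\[
\PP_\theta\Big\{\R(\wh B)-\sigma^2\le b(\theta)+\frac{Cu}p\Big(1\wedge\frac{n_*}n\Big)\Big\}\ge1-3e^{-u}-\frac Cp .
\]
\end{thm}

Theorems \ref{thm_lower} and \ref{thm_upper} and Proposition \ref{prop_pcr} give Table \ref{tab}. Together with Theorem \ref{thm_exact} and $b(\theta)\asymp1/\lambda$, they also give the following.

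\begin{cor}\label{cor}
Let $\lambda\to\infty$ and $p=o(n)$. Suppose either that $s=p$, or that $\lambda=p$ and $s\le c_0p$. There is a predictor with $(\R(\wh f)-\sigma^2)/b(\theta)\to1$ in probability, uniformly over $\Theta(s,\lambda)$, if and only if $n/n_*\to\infty$. If $n/n_*\to0$, the smallest uniform asymptotic bound on this ratio is $\Lambda$, and PCR attains it.
\end{cor}

\begin{remark}\mbox{}
\begin{enumerate}
\item Theorem \ref{thm_upper} needs no lower bound on the non-zero entries of $\sw$ and no upper bound on $n$.
\item To avoid choosing $t$, include $S^{-1}\wh\Gamma$ in $\wh B$ for every power of two $t\in[1,\log p]$. One of these lies in $[t_*,2t_*]$, and by Lemma \ref{lem_ls} the bound increases by at most $C\log\log p/n$.
\item Some cases remain open. For $\lambda=p$ and $c_0p<s<p$, our lower bound and the least squares bound differ by a factor of at most $C\log p$. For weak factors with $n_*\ll p\lambda$, we have no matching upper bound when $n\gg n_*$. The score (\ref{psi}) uses the normality of $W$, and we do not track the dependence on $K$.
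\end{enumerate}
\end{remark}

\subsection{Existing results}\label{sec_existing}

Minimax lower bounds under factor models were obtained by \citet{BW} for classification and by \citet{BHW} for nonparametric regression. They hold up to constants, and their terms of order $1/\lambda$ come from the benchmark itself. \citet{DPR} find minimax rates for the regret when $\sw$ is a multiple of the identity, in which case there are no correlations to exploit. \citet{Kim} and \citet{Zhao} compare PCR with other spectral methods. None of these results says whether $b(\theta)$ can be attained when $\sw$ is unknown.

Weighting principal components by an estimate of $\sw^{-1}$ is an established idea in econometrics \citep{BN,Choi}. \citet{BL} give a feasible and efficient version. For exactly sparse $\sw$, their conditions require $s=o(p^{1/4})$. They use the estimator of \citet{FLM}, whose operator norm error is $O_P(s\sqrt{\log p/n}+s/\sqrt p)$ under bounded row sums. \citet{Liao} removes the second term when $n=o(p^2\log p)$. Even then, the bound tends to zero only if $n\gg s^2\log p$, which exceeds $n_*$ by a factor $\log^2p$ when $s=p^\gamma$ with $1/2<\gamma<1$. The lower bound of \citet{CZ} for sparse covariance matrices concerns directly observed vectors, so it cannot produce an obstruction when $n\gg p$.

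Several of our tools are borrowed. The logarithm in (\ref{nstar}) originates in the problem of locating an empirical null distribution in a Gaussian sequence. Its sharp rate is due to \citet{KG}, who credit independent work of Carpentier and Verzelen for small contamination, and it builds on Fourier methods such as those of \citet{CJ}. Moment matching priors go back to \citet{LNS} and \citet{CL}, and testing one row of a covariance matrix at a time follows \citet{CZ}. The use of anchor variables with the other features as instruments is classical \citep{Mad}. The constant $\Lambda$ is the Kantorovich bound on the inefficiency of ordinary relative to generalized least squares \citep{MO}. Our contribution is to show that it binds every predictor, and to find the sample size at which it stops doing so.

\appendix
\section*{Appendix}
Appendix \ref{app_main} proves the results in the order in which they were stated. Appendix \ref{app_aux} constructs a moment matching distribution and lists the standard inequalities (F1)--(F4) that we use.

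\section{Main proofs}\label{app_main}

\subsection{Proofs for Section \ref{sec_lower}}

\subsubsection*{A random parameter}
Let $m=\lfloor p/(K+1)\rfloor\ge p/L$, $\ell=\sqrt{\lambda/p}$ and $\zeta=p^{-1/8}$. Take $\beta=e_1$ and choose disjoint blocks $H,J,H_2,\dots,H_K$ of $m$ features each. For $i\ge2$, the $i$th column of $A$ equals $\ell$ on $H_i$ and zero elsewhere. The first column is supported on $H\cup J$. Features outside $H\cup J$ have independent $N(0,1)$ noise. They are independent of $(X_H,X_J,Y)$ and have a fixed law, and by (\ref{linrisk}) using them in a linear predictor can only increase its risk. We therefore omit them, and treat $A$ as a vector in $\RR^{2m}$.

Let $s\ge\sqrt p$ and fix
\begin{equation}\label{a}
0<a\le\frac\rho{1+\zeta}\wedge\frac\lambda L,\qquad \mu=\frac am .
\end{equation}
Note that $\mu\le\ell^2$. If $s=p$, let $\nu$ be the point mass at zero. If $s<p$, let $\omega=s/(4p)$, let $D$ be the smallest odd integer with $D\ge\log(e+s^2/p)$, and let $\nu$ be the distribution of Lemma \ref{lem_prior}, supported on $[-r,r]$ with $r=10D\mu/\omega$.

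Draw $\tau$ uniformly from $\{-1,1\}^m$ and, independently, an $m\times m$ matrix $V$ with i.i.d.\ entries from $\nu$. Put $\Xi={\rm diag}(\tau)V$ and, in the block order $(H,J)$,
\begin{equation}\label{constr}
M=\Xi-\mu\tau\1^\T,\qquad A=\begin{pmatrix}\ell\1\\ \mu\tau/\ell\end{pmatrix},\qquad \sw=\begin{pmatrix}\bI_m&M^\T\\ M&\bI_m\end{pmatrix}.
\end{equation}
Thus $M_{jk}=0$ whenever $V_{jk}=\mu$, while ${\rm Cov}(X_J,X_H)=\Xi$.

Let $\G$ be the event that $\|V\|_\op\le\zeta a$ and that every row of $\sw$ has at most $s$ non-zero entries and absolute sum at most $23$. It depends on $V$ only. On $\G$ we have $\|M\|_\op\le(1+\zeta)a\le\rho$, so $\theta\in\Theta(s,\lambda)$. The observation $\mathcal O$ is a sample of size $n$ from $\PP_\theta$ on $\G$, and a fixed symbol $\dagger$ off $\G$. We write $\PP$ for the joint law.

\begin{prop}\label{prop_key}
We have $\PP(\G^c)\le1/p$. If $n\ge p$, then for every statistic $\wh u\in\RR^m$ and every $\delta\in(0,1)$,
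\[
\PP\big\{|\wh u^\T\tau|>\delta\sqrt m\,\|\wh u\|\big\}\le\frac C{\delta^2}\Big(a\sqrt{\frac n{n_*}}+\frac1p\Big).
\]
\end{prop}

\begin{proof}
\emph{Step 1: the event $\G$.} If $s=p$, then $\G$ always holds. Let $s<p$. The entries of $V$ are centered and $m\omega\ge cs$. By (F2) and Lemma \ref{lem_prior}, with probability at least $1-p^{-2}$,
\[
\|V\|_\op\le C\big(\sqrt{m\mu^2\omega^{-1}\log p}+r\log p\big)\le Ca\Big(\sqrt{\frac{\log p}s}+\frac{\log^2p}s\Big)\le\zeta a .
\]
The number of non-zero entries in a row or column of $M$ is binomial with mean at most $s/8$. It exceeds $s/2$ with probability at most $e^{-cs}$. Next, $|M_{jk}|\le2r$ and, by Cauchy--Schwarz, $\EE|M_{jk}|\le\{\omega\,\EE(V_{jk}-\mu)^2\}^{1/2}\le11\mu$. By Chernoff's bound, an absolute row or column sum of $M$ exceeds $22a$ with probability at most $e^{-ca/r}\le e^{-cs/\log p}$. A union bound gives $\PP(\G^c)\le1/p$.

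\emph{Step 2: reduction to one row.} Put $x=a\sqrt{n/n_*}$. We claim that the mutual information satisfies
\begin{equation}\label{mi}
\MI(\tau;\mathcal O)\le Cm(x+1/p).
\end{equation}
Since $\MI(\tau;\mathcal O)\le m$, we may assume that $x$ is below a small constant. Let $\mathcal F_j$ consist of all coordinates of $\tau$ and all rows of $V$ other than the $j$th. The chain rule and the independence of the signs give $\MI(\tau;\mathcal O)\le\sum_j\MI(\tau_j;\mathcal O,\mathcal F_j)$. Fix $j$, and let $P_\pm$ be the law of $(\mathcal O,\mathcal F_j)$ given $\tau_j=\pm1$. The $j$th term is the Jensen--Shannon divergence of $P_+$ and $P_-$, so it is at most $\TV(P_+,P_-)$.

Let $M_{-j}$ be $M$ without row $j$. If $\|M_{-j}\|_\op\le\rho$, the covariance matrix of $(X_H,X_{J\setminus j},Y)$ is well defined and is a function of $\mathcal F_j$. Its inverse $\Omega$ satisfies $\|\Omega\|_\op\le C_2:=(1-\rho)^{-1}\vee\sigma^{-2}$. Let $\bm T\in\RR^{n\times2m}$ hold the observations of this vector. Its covariance with $X_j$ is $\tau_jd$, where
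\[
d=(V_{j\cdot},\,d'),\qquad d'=\big((\mu/\ell)^2\tau_{-j},\ \mu/\ell\big).
\]
On $\G$, the remaining column of the data is $\tau_j\bm T\Omega d+\sqrt v\,g$, with independent $g\sim N(0,\bI_n)$ and $v=1+\mu^2/\ell^2-d^\T\Omega d$. In particular $|v-1|\le C\|d\|^2$.

Since $m\mu^2/\ell^2\le a\le1$, we have $\|d'\|^2\le2\mu^2/\ell^2\le Ca^2/(p\lambda)$. Also $n_*\le p\lambda$, and $n_*\le Cs^2/D$ when $\sqrt p\le s<p$. Hence
\begin{equation}\label{small}
\sqrt n\,\|d'\|\le Cx,\qquad\text{and}\qquad \sqrt{nD}\,\mu/\omega\le Cx\quad\text{if }s<p .
\end{equation}
For $s<p$ we have $\EE\|V_{j\cdot}\|^2\le101m\mu^2/\omega\le101\mu/\omega$. In both cases, therefore, $\sqrt n\,\EE\|d\|^2\le Cx$.

Define $Q_\pm$ like $P_\pm$ with two changes: the symbol $\dagger$ is returned only when $\|M_{-j}\|_\op>\rho$, and $v$ is replaced by $1$. Since $\TV(N(0,v\bI_n),N(0,\bI_n))\le C\sqrt n|v-1|$,
\begin{equation}\label{PQ}
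\TV(P_\pm,Q_\pm)\le\PP(\G^c)+C\sqrt n\,\EE\|d\|^2\le1/p+Cx .
\end{equation}

\emph{Step 3: reduction to a Gaussian sequence.} Under $Q_\pm$, the pair $(\mathcal F_j,\bm T)$ is independent of $V_{j\cdot}$ and its law does not depend on the sign. Put $h=(9C_2n)^{-1/2}$. The rows of $\bm T\Omega$ are $N(0,\Omega)$ and $2m\le n$, so (F1) gives $h\|\bm T\Omega\|_\op\le1$ with probability at least $1-e^{-n/2}$. On that event the remaining column has the same conditional law as
\[
\bm T\Omega(\pm d+hg')+(\bI_n-h^2\bm T\Omega^2\bm T^\T)^{1/2}g'',
\]
where $g',g''$ are independent standard Gaussian vectors. It is thus a randomized function of $\pm d/h+g'$, whose coordinates are conditionally independent. Let $f_\pm$ be the density of $\pm V_{11}/h+N(0,1)$, and let $\chi^2=\int(f_+-f_-)^2/f_+$. Pinsker's inequality gives
\begin{equation}\label{QQ}
\TV(Q_+,Q_-)\le e^{-n/2}+\|d'\|/h+\sqrt{m\chi^2}.
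\end{equation}

If $s=p$, then $\chi^2=0$. Otherwise $f_+\ge\varphi(\cdot-\mu/h)/2$, where $\varphi$ is the standard normal density. Expanding $f_\pm/\varphi(\cdot-\mu/h)$ in Hermite polynomials yields
\[
\chi^2\le2\sum_{l\ge1}\frac{\delta_l^2}{h^{2l}\,l!},\qquad \delta_l=\EE(V_{11}-\mu)^l-\EE(-V_{11}-\mu)^l .
\]
Each $\delta_l$ is the mean of an odd polynomial of degree at most $l$, so $\delta_l=0$ for $l\le D$. Moreover $|\delta_l|\le(2\mu)^l+2\omega(2r)^l\le3\omega(2r)^l$. By (\ref{small}), $r^2/(h^2D)\le Cx^2$. Using $l!\ge(l/e)^l$ and the smallness of $x$,
\[
\chi^2\le18\,\omega^2\sum_{l>D}(Cx^2)^l\le C\omega^2x^2e^{-D}.
\]
As $m\omega^2\le s^2/p\le e^D$, we obtain $m\chi^2\le Cx^2$. Now (\ref{small}), (\ref{PQ}) and (\ref{QQ}) prove (\ref{mi}).

\emph{Step 4: conclusion.} If $\tau$ and $\mathcal O$ were independent, the event in the statement would have probability at most $2e^{-\delta^2m/2}$, by Hoeffding's inequality. By the data processing inequality, its actual probability $\pi_0$ satisfies $\pi_0(\delta^2m/2-\log2)\le\MI(\tau;\mathcal O)+\log2$. Thus $\pi_0\delta^2m/2\le\MI(\tau;\mathcal O)+2\log2$, and (\ref{mi}) completes the proof.
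\end{proof}

The law of $X_*$ depends on $\theta$, so we cannot simply project a nonlinear predictor onto the linear ones. The next lemma does this with additional observations.

\begin{lemma}\label{lem_lin}
Let $n\ge p$. Given $\wh f$, let $\X'$ hold $16n$ further copies of $X$ and put $\wh\alpha=(\X')^+\wh f(\X')$, where $\wh f$ is applied to each row. For every $y>1$, conditionally on $\wh f$, with probability at least $1-1/y-e^{-p/2}$,
\[
\Delta(\wh\alpha)\le y\big(1-\sqrt{p/(4n)}\big)^{-2}\Delta(\wh f).
\]
\end{lemma}
\begin{proof}
The vector $\X'(\wh\alpha-\alpha^*)$ is an orthogonal projection of $\wh f(\X')-\X'\alpha^*$, whose squared norm has conditional mean $16n\Delta(\wh f)$. By (F1), $\|\X'(\wh\alpha-\alpha^*)\|^2\ge(4\sqrt n-2\sqrt p)^2\Delta(\wh\alpha)$ with probability at least $1-e^{-p/2}$. Apply Markov's inequality.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm_lower}}
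First let $s\ge\sqrt p$. Since $n_*\ge p$ and a predictor may ignore observations, we can assume $n\ge p$. Take $a=c_1(1\wedge\sqrt{n_*/n})$, where $c_1\le1/10$ is small enough for (\ref{a}). Given $\wh f$, form $\wh\alpha$ as in Lemma \ref{lem_lin}. Apply Proposition \ref{prop_key} with sample size $17n$. For small $c_1$, with probability at least $3/4$, the event $\G$ holds and $|\wh\alpha_J^\T\tau|\le\sqrt m\|\wh\alpha_J\|/2$. We work on this event.

Let $z=\sw^{-1}A$ and $\bar a=a\ell+\mu/\ell$. Solving the block system (\ref{constr}) gives
\[
z_J=(\bI_m-MM^\T)^{-1}(\bar a\tau-\ell\,\Xi\1).
\]
Here $\|M\|_\op\le1/5$ and $\|\ell\,\Xi\1\|\le\zeta\bar a\sqrt m$, so $\|z_J-\bar a\tau\|\le\bar a\sqrt m/4$. Every multiple of $\wh\alpha_J$ is at distance at least $(\sqrt3/2)\bar a\sqrt m$ from $\bar a\tau$, and hence at least $\bar a\sqrt m/2$ from $z_J$. By (\ref{alpha}), $\alpha^*=z/(1+A^\T z)$ with $1\le1+A^\T z\le C\lambda$. Since $\bar a^2m\ge a^2\lambda/L$,
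\[
\Delta(\wh\alpha)\ge(1-\rho)\|\wh\alpha_J-\alpha_J^*\|^2\ge c\,\bar a^2m/\lambda^2\ge ca^2/\lambda .
\]
Lemma \ref{lem_lin} with $y=4$ now shows that $\PP\{\G,\ \Delta(\wh f)\ge ca^2/\lambda\}\ge1/4$. The supremum over $\theta$ is at least this average.

Now let $s<\sqrt p$ and $\lambda=p$. Then $n_*\le2p$, so it suffices to prove the lower bound $c/n$. Take $\sw=\bI_p$, take $A$ as above with $\mu=0$, and compare $\beta=e_1$ with $\beta=(1-h)e_1$, where $h=(\sigma\wedge1)/(2\sqrt n)$. The law of $X$ is the same in both models, and the squared $L^2$ distance between their regression functions is $h^2m/(1+m)\ge h^2/2$. Even if $Z$ is observed, the Kullback--Leibler divergence between the samples is $nh^2/(2\sigma^2)\le1/8$. By Le Cam's two-point argument, $\Delta(\wh f)\ge h^2/8$ with probability at least $1/4$ under one of the two models.\qed

\subsection{Proofs for Section \ref{sec_pcr}}

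All our upper bounds use the following lemma.

\begin{lemma}\label{lem_ls}
Let $\theta\in\Theta(p,\lambda)$, $n\ge C_0p$ and $u\ge1$. Let $\wh B=\wh B(\X)$ have $q$ columns, and suppose that its range $\mathcal V$ contains that of $\U_K$. With probability at least $1-e^{-u}-C/p$,
\begin{align}
\Delta(\wh B)&\le\big(1+C\sqrt{p/n}\big)\min_{\alpha\in\mathcal V}\Delta(\alpha)+C(q+u)/n,\label{ls1}\\
\|P_{\U_K}-P_A\|_\op&\le C\big(\sqrt{p/n}+1/\lambda\big),\label{ls2}\\
\min_{\alpha\in\mathcal V}\Delta(\alpha)&\le C\min_{\alpha\in\mathcal V}\|\alpha-\alpha^*\|^2\le C/\lambda .\label{ls3}
\end{align}
\end{lemma}
\begin{proof}
By (F1), with probability at least $1-C/p$ we have $(1-\delta)\sx\preceq\X^\T\X/n\preceq(1+\delta)\sx$, where $\delta=C\sqrt{p/n}\le1/2$. The vector $\bm e=\Y-\X\alpha^*$ is independent of $\X$ and has i.i.d.\ $N(0,\sigma^2+b(\theta))$ entries. The fitted coefficient $\wh\alpha$ satisfies
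\[
\|\X(\wh\alpha-\alpha^*)\|^2=\min_{\alpha\in\mathcal V}\|\X(\alpha-\alpha^*)\|^2+\|P_{\X\wh B}\,\bm e\|^2 ,
\]
and (\ref{ls1}) follows from (F3). Next, $\|\X^\T\X/n-AA^\T\|_\op\le\delta(\lambda+2)+2$, so the Davis--Kahan theorem gives (\ref{ls2}).

The first inequality in (\ref{ls3}) is immediate if $\lambda$ is below a constant, since $\|\sx\|_\op\le\lambda+2$. Otherwise (\ref{ls2}) gives $\sigma_K(A^\T\U_K)\ge c\sqrt\lambda$. For $\alpha_1\in\mathcal V$, put
\[
\alpha=\alpha_1+\U_K(A^\T\U_K)^{-1}A^\T(\alpha^*-\alpha_1)\in\mathcal V .
\]
Then $A^\T(\alpha-\alpha^*)=0$, and so $\Delta(\alpha)\le2\|\alpha-\alpha^*\|^2\le C\|\alpha_1-\alpha^*\|^2$. Finally, $\|\alpha^*\|^2\le C/\lambda$ by (\ref{alpha}).
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop_pcr}}
Apply Lemma \ref{lem_ls} with $\wh B=\U_K$, noting that $\lambda\le n$, and with $\wh B=\bI_p$.\qed

\subsubsection*{Proof of Theorem \ref{thm_exact}}
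(a) We may assume $\eta<\Lambda-1$. The condition $p=o(n_*)$ forces $\lambda\to\infty$ and $s/\sqrt p\to\infty$. After increasing $n$ to $\lceil\sqrt{(n\vee p)n_*}\,\rceil$, we have $p=o(n)$ and $n=o(n_*)$. Use (\ref{constr}) with $a=\rho/(1+\zeta)$, which eventually satisfies (\ref{a}). Put $\lambda_0=m\ell^2\to\infty$.

Let $\alpha$ be the multiple of $(\1,a\tau)$ with $A^\T\alpha=1$. The multiplier is at most $1/(m\ell)$. On $\G$, (\ref{linrisk}) therefore gives
\begin{equation}\label{bsmall}
b(\theta)\le\alpha^\T\sw\alpha\le\frac{m+a^2m-2a^2m+2a\,\tau^\T\Xi\1}{(m\ell)^2}\le\frac{1-a^2+2\zeta}{\lambda_0}.
\end{equation}

Fix $\delta>0$ with $(1-\delta)\Lambda>\Lambda-\eta/2$. Given $\wh f$, form $\wh\alpha$ as in Lemma \ref{lem_lin}. By Proposition \ref{prop_key}, with probability $1-o(1)$ uniformly in $\wh f$, the event $\G$ holds and $|\wh\alpha_J^\T\tau|\le\delta\sqrt m\|\wh\alpha_J\|$. In that case
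\[
\wh\alpha^\T\sw\wh\alpha=\|\wh\alpha\|^2+2\wh\alpha_J^\T\Xi\wh\alpha_H-2\mu(\tau^\T\wh\alpha_J)(\1^\T\wh\alpha_H)\ge(1-\zeta-\delta)\|\wh\alpha\|^2 .
\]
For $0<k\le1$, the minimum of $(A^\T\alpha-1)^2+k\|\alpha\|^2$ over $\alpha$ is $k/(k+\|A\|^2)$, and $\|A\|^2\le\lambda_0+1$. Hence $\R(\wh\alpha)-\sigma^2\ge(1-\zeta-\delta)/(\lambda_0+2)$. Comparison with (\ref{bsmall}) yields
\[
\PP\big\{\G,\ \Delta(\wh\alpha)<(\Lambda-1-\eta/2)b(\theta)\big\}=o(1).
\]
Fix $y>1$ with $y(\Lambda-1-\eta)<\Lambda-1-\eta/2$. By Lemma \ref{lem_lin} and $p=o(n)$, the left side is eventually at least
\[
(1-1/y-e^{-p/2})\ \PP\big\{\G,\ \Delta(\wh f)<(\Lambda-1-\eta)b(\theta)\big\}.
\]
So the last probability tends to zero uniformly in $\wh f$. Since $\PP(\G)\to1$, part (a) follows.

(b) Work on the event of Lemma \ref{lem_ls} with $\wh B=\U_K$ and $u=\sqrt{n/p}$. Its probability tends to one, and $(K+u)/n=o(1/\lambda)$. Let $\alpha=\U_K(A^\T\U_K)^{-1}\beta$. Then $A^\T\alpha=\beta$, so $P_A\alpha=\alpha_A:=A(A^\T A)^{-1}\beta$, and $\|\alpha-\alpha_A\|=o(\|\alpha\|)$ by (\ref{ls2}). Thus
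\[
\R(\alpha)-\sigma^2=(1+o(1))\,\alpha_A^\T\sw\alpha_A .
\]
We recall the proof of the Kantorovich inequality. From $(\sw-\bI_p)^2\preceq\rho^2\bI_p$ we get $\sw\preceq2\bI_p-\sw^{-1}/\Lambda$. Let the columns of $Q$ be an orthonormal basis of the range of $A$, and let $B=Q^\T\sw^{-1}Q/\Lambda$. Then $Q^\T\sw Q\preceq2\bI_K-B\preceq B^{-1}$. This gives
\[
\alpha_A^\T\sw\alpha_A\le\Lambda\,\beta^\T(A^\T\sw^{-1}A)^{-1}\beta=(\Lambda+o(1))\,b(\theta).
\]
Hence $\Delta(\alpha)\le(\Lambda-1+o(1))b(\theta)$, and (\ref{ls1}) finishes the proof.\qed

\subsection{Proofs for Section \ref{sec_upper}}

Throughout, $\theta\in\Theta(s,p)$, $s\le c_0p$ and $n\ge C_0p$. Let $\X_2=\Z_2A^\T+\W_2$ be the second half of the sample. Splitting $\X_2^\T\X_2$ along $P_{\Z_2}$ and its complement gives
\begin{equation}\label{decomp}
S=FF^\T+\wt\Sigma,\qquad F=A(\Z_2^\T\Z_2/N)^{1/2}+G_0^\T/\sqrt N,\qquad\wt\Sigma=G^\T G/N .
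\end{equation}
Here $G_0=(\Z_2^\T\Z_2)^{-1/2}\Z_2^\T\W_2$, and $G\in\RR^{N\times p}$ holds the coordinates of $\W_2$ in an orthonormal basis of the complement. Both have i.i.d.\ $N(0,\sw)$ rows, and $G$ is independent of $(F,I)$. Write $f_k=F_IF_{k\cdot}^\T\in\RR^K$.

\begin{lemma}\label{lem_event}
There is an event $\E$ of probability at least $1-C/p$ on which
\begin{enumerate}
\item[(i)] $\max_k\|F_{k\cdot}-A_{k\cdot}\|\le C\sqrt{\log p/n}$ and $\|\wt\Sigma-\sw\|_\op\le C\sqrt{p/n}\le(1-\rho)/2$;
\item[(ii)] $\sigma_K(F_I)\ge c$, $\max_k\|f_k\|\le C$, and $\sum_k(f_k^\T z)^2\ge cp\|z\|^2$ for all $z\in\RR^K$;
\item[(iii)] $\sum_k\|S_{Ik}-f_k\|\le C\sqrt p$;
\item[(iv)] $0\le[S-S_{(K)}]_{kk}\le2$ for all $k$, and $\sum_k\big|[S-S_{(K)}-\sw]_{kk}\big|\le C\sqrt p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from (\ref{decomp}), (F1) and a union bound. We require it for both halves of the sample. Then $\|S'_{I'}-A_{I'}A^\T\|_\op\le C\sqrt{\log p}$ for every set $I'$ of size $K$. By the Cauchy--Binet formula, $\sum_{I'}\det(A_{I'})^2\ge(p/L)^K$, so some $I'$ has $\sigma_K(A_{I'})\ge c$. Since
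\[
\sqrt{p/L}\,\sigma_K(A_{I'})\le\sigma_K(A_{I'}A^\T)\le\sqrt p\,\sigma_K(A_{I'})
\]
for every $I'$, the selected set also has $\sigma_K(A_I)\ge c$. By (i), $\sigma_K(F_I)\ge c$ and $\sigma_K(F)\ge c\sqrt p$, which gives (ii). Part (iii) follows from $S_{Ik}-f_k=\wt\Sigma_{Ik}$, $\|\wt\Sigma\|_\op\le2$ and Cauchy--Schwarz.

For (iv), Weyl's inequality gives $0\preceq S-S_{(K)}\preceq2\bI_p$. The matrix $S-S_{(K)}-\wt\Sigma=FF^\T-S_{(K)}$ has rank at most $2K$ and norm at most $2$, so its diagonal has $\ell_1$ norm at most $4K$. Finally, $\sum_k|[\wt\Sigma-\sw]_{kk}|$ is the maximum of $\tr\{B(\wt\Sigma-\sw)\}$ over the $2^p$ diagonal sign matrices $B$. By (F3) with $y=2p$ and a union bound, this is at most $Cp/\sqrt N\le C\sqrt p$ with probability at least $1-e^{-p}$.
\end{proof}

Let $\Gamma=FF_I^{-1}$, with rows $\gamma_j^\T$.

\begin{lemma}\label{lem_gamma}
Under the conditions of Theorem \ref{thm_upper}, with probability at least $1-2e^{-u}-C/p$,
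\[
\|\wh\Gamma-\Gamma\|_F^2\le Cu\,\frac{n_*}{np}.
\]
\end{lemma}
\begin{proof}
Fix $j\notin I$ and let $w=w_j(\gamma_j)$. This vector is a function of $(F,I)$. It satisfies $F^\T w=0$, and $1\le\|w\|\le C$ on $\E$. Define
\[
\xi=\sqrt NSw=\sqrt N\wt\Sigma w,\qquad q=w^\T Sw=w^\T\wt\Sigma w,\qquad v_k=q\,[\sw]_{kk}.
\]
Let $O$ be the support of $\sw w$, so that $|O|\le(K+1)s$. In the coordinates $z=\sqrt N(\gamma-\gamma_j)$ we have $\sqrt N[Sw_j(\gamma)]_k=\xi_k-S_{Ik}^\T z$. Let $\wt z$ and $\wh z$ correspond to $\wt\gamma_j$ and $\wh\gamma_j$.

\emph{Step 1: the initial estimate.} Comparing the $\ell_1$ criterion at $\wt z$ and at $0$ gives, on $\E$,
\[
\sum_{k\notin O}|S_{Ik}^\T\wt z|-\sum_{k\in O}|S_{Ik}^\T\wt z|\le2\sum_{k\notin O}|\xi_k|\le2\sqrt{pN}\,\|(\wt\Sigma-\sw)w\|\le Cp .
\]
By (ii), $\sum_k|f_k^\T z|\ge cp\|z\|$. With (iii), the left side is therefore at least $(cp-Cs-C\sqrt p)\|\wt z\|$. For small $c_0$ this gives $\|\wt z\|\le C$, with $C$ not depending on $C_0$. Taking $C_0$ large, we get $\|\wt z\|\le t$. Hence $z=0$ is feasible in the definition of $\wh\gamma_j$, and $\|\wh z\|\le2t$.

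\emph{Step 2: removing the estimated quantities.} The integral of $y^{-1}\sin(yx)$ over any subinterval of $[0,\infty)$ is at most $2$ in absolute value. By the second mean value theorem,
\begin{equation}\label{psibd}
|\psi(x;v)|\le2e^{t^2v/2}\qquad(v\ge0).
\end{equation}
The derivatives $\partial_x\psi$, $\partial_x^2\psi$ and $\partial_v\psi$ are bounded by $t^2e^{t^2v/2}$. On $\E$ the entries of $S$ are bounded, so Step 1 gives $|w_j(\wt\gamma_j)^\T Sw_j(\wt\gamma_j)-q|\le C/\sqrt N$. With (iv), we get $\wh v_{jk},v_k\in[0,C]$ and $\sum_k|\wh v_{jk}-v_k|\le C\sqrt p$. Using (iii) as well,
\begin{equation}\label{s2}
\sup_{\|z\|\le2t}\big\|\Psi_j(\gamma_j+z/\sqrt N)-\bar\Psi(z)\big\|\le e^{Ct^2}\sqrt p,\qquad\bar\Psi(z):=\sum_kf_k\,\psi(\xi_k-f_k^\T z;v_k).
\end{equation}

\emph{Step 3: the conditional mean.} Let $\EE'$ denote expectation given $(F,I,Gw)$. These variables determine $q=\|Gw\|^2/N$. They also determine the event $\mathcal H_j\supseteq\E$ on which (ii) holds and $q\le C$. We work on $\mathcal H_j$ in this step and the next. Regressing the columns of $G$ on $Gw$ shows that, conditionally,
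\begin{equation}\label{cond}
\xi\sim N\Big(\frac{\sqrt Nq}{w^\T\sw w}\,\sw w,\ \ q\Big[\sw-\frac{\sw ww^\T\sw}{w^\T\sw w}\Big]\Big).
\end{equation}
For $k\notin O$ we have $\xi_k\sim N(0,v_k)$, so $\EE'\psi(\xi_k-f_k^\T z;v_k)=-\Si(tf_k^\T z)$. For $k\in O$ the variance of $\xi_k$ is $v_k-q\pi_k$, where $\pi_k=[\sw w]_k^2/(w^\T\sw w)$ and $\sum_k\pi_k\le2$. The mean score is then $\psi(\EE'\xi_k-f_k^\T z;\,q\pi_k)$. We use (\ref{psibd}) and the inequality $\sum_k(e^{y_k}-1)\le e^{\sum_ky_k}$, valid for $y_k\ge0$, to obtain
\begin{equation}\label{s3}
\sup_z\|\EE'\bar\Psi(z)+\Phi(z)\|\le Cs+e^{Ct^2},\qquad\Phi(z):=\sum_{k=1}^pf_k\,\Si(tf_k^\T z).
\end{equation}
The term $Cs$ carries no factor that grows with $t$. Since $x\,\Si(x)\ge cx^2/(1+|x|)$, part (ii) gives $z^\T\Phi(z)\ge cpt\|z\|^2/(1+t\|z\|)$, and so
\begin{equation}\label{s3b}
\|\Phi(z)\|\ge cp\,(1\wedge t\|z\|).
\end{equation}

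\emph{Step 4: fluctuations.} As functions of $\xi$, the coordinates of $\bar\Psi(0)$ and of $\bar\Psi(z)-\bar\Psi(z')$ are Lipschitz with constants $e^{Ct^2}\sqrt p$ and $e^{Ct^2}\sqrt p\,\|z-z'\|$. The covariance in (\ref{cond}) has bounded norm. By (F4), applied conditionally, the variable
\[
\M_j=1_{\mathcal H_j}\sup_{\|z\|\le2t}\|\bar\Psi(z)-\EE'\bar\Psi(z)\|
\]
has sub-Gaussian norm at most $e^{Ct^2}\sqrt p$.

\emph{Step 5: conclusion.} Let $C_1$ be the largest constant in the exponents above. It does not depend on $c_0$ or $C_0$. Put $E_t=e^{C_1t^2}\sqrt p$. If $c_0\le1/(16C_1)$, then $E_t\le C\sqrt p\,(e+s^2/p)^{1/4}$, so
\[
E_t\le C(s+\sqrt p)\qquad\text{and}\qquad E_t\le Cp^{3/4}.
\]
Now $\|\Psi_j(\wh\gamma_j)\|\le\|\Psi_j(\gamma_j)\|$ and $\Phi(0)=0$. Hence (\ref{s2}), (\ref{s3}) and (\ref{s3b}) give, on $\E$,
\[
1\wedge t\|\wh z\|\le C(s+E_t+\M_j)/p .
\]
With probability at least $1-1/p$ we have $\max_j\M_j\le CE_t\sqrt{\log p}$. The right side is then less than one for all $j$, provided that $c_0$ is small and $p$ is large. Consequently
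\[
\|\wh\Gamma-\Gamma\|_F^2\le\frac C{Npt^2}\Big(s^2+p+\frac1p\sum_{j\notin I}\M_j^2\Big).
\]
By the triangle inequality, $p^{-1}\sum_j\M_j^2$ has sub-exponential norm at most $CE_t^2$. It is therefore at most $Cu(s^2+p)$ with probability at least $1-2e^{-u}$. Finally, $(s^2+p)/t^2\le Cn_*$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm_upper}}
Work on $\E$ and on the events of Lemmas \ref{lem_ls} and \ref{lem_gamma}. By (\ref{alpha}), $\alpha^*=\sw^{-1}Ah$ for some $h\in\RR^K$ with $\|h\|\le C/p$. Put $\alpha_0=\wt\Sigma^{-1}Fh$. By Lemma \ref{lem_event}(i),
\[
\|\alpha_0-\alpha^*\|\le\frac Cp\big(\sqrt p\,\|\wt\Sigma-\sw\|_\op+\|F-A\|_\op\big)\le\frac C{\sqrt n}.
\]
By (\ref{decomp}), $S\alpha_0=\Gamma h'$, where $h'=F_I(\bI_K+F^\T\wt\Sigma^{-1}F)h$ has norm at most $C$. The vector $\alpha_1=S^{-1}\wh\Gamma h'$ lies in the range of $\wh B$, and $\|S^{-1}\|_\op\le\|\wt\Sigma^{-1}\|_\op\le C$. Therefore
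\[
\|\alpha_1-\alpha^*\|^2\le C\|\wh\Gamma-\Gamma\|_F^2+\frac Cn\le Cu\,\frac{n_*}{np}.
\]
Now (\ref{ls1}) and (\ref{ls3}) give
\[
\Delta(\wh B)\le C\Big(\frac1p\wedge\frac{un_*}{np}\Big)+\frac{Cu}n .
\]
Since $n\wedge n_*\ge p$, we have $1/n\le p^{-1}(1\wedge n_*/n)$, and the theorem follows.\qed

\section{Auxiliary lemmas}\label{app_aux}

The distribution below is a moment matching prior with an additional bound on its variance. That bound allowed us to ignore the conditional variance in (\ref{PQ}), and it keeps the row sums of $\sw$ bounded.

\begin{lemma}\label{lem_prior}
Let $\mu>0$ and $\omega\in(0,1/2]$, and let $D$ be an odd positive integer. Put $r=10D\mu/\omega$. There is a probability measure $\nu$ on $[-r,r]$ such that $\nu(\{\mu\})\ge1-\omega$, $\int y^2d\nu\le101\mu^2/\omega$, and $\int P\,d\nu=0$ for every odd polynomial $P$ of degree at most $D$.
\end{lemma}
\begin{proof}
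By scaling we may take $r=1$, so that $\mu=\omega/(10D)$. Let $P$ be an odd polynomial of degree at most $3D$, and let $\|P\|_\infty$ be its sup-norm on $[-1,1]$. Bernstein's inequality $|P'(y)|\le3D\|P\|_\infty/\sqrt{1-y^2}$ gives $|P(\mu)|\le4D\mu\|P\|_\infty$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\varrho$ on $[-1,1]$, of total variation at most $4D\mu$, with $\int P\,d\varrho=-P(\mu)$ for all such $P$. Because $P$ is odd, we may reflect the negative part of $\varrho$ about the origin and reverse its sign. So we can assume $\varrho\ge0$.

Let $Q(y)=\{\sin(D\arcsin y)/(Dy)\}^2$. This is an even polynomial of degree $2D-2$. On $[-1,1]$ it satisfies $0\le Q\le1$ and $y^2Q(y)\le D^{-2}$, and $Q(\mu)\ge4/\pi^2$. Let $\nu$ be the normalization of the measure
\[
\delta_\mu+\frac{Q}{Q(\mu)}\,\varrho ,
\]
where $\delta_\mu$ is the point mass at $\mu$. The second term has mass at most $\pi^2D\mu\le\omega$ and second moment at most $\omega/D^2=100\mu^2/\omega$. This gives the first two claims. The third follows by applying the defining property of $\varrho$ to $PQ$.
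\end{proof}

The following facts are standard; see \citet[Chapters 5--8]{V}. In this list, $C$ is an absolute constant, except in (F4), where it depends on $K$.
\begin{enumerate}
\item[(F1)] Let $G$ be an $n\times d$ standard Gaussian matrix and $y>0$. Each of the bounds $\sigma_1(G)\le\sqrt n+\sqrt d+y$ and, for $n\ge d$, $\sigma_d(G)\ge\sqrt n-\sqrt d-y$ fails with probability at most $e^{-y^2/2}$.
\item[(F2)] (Matrix Bernstein inequality.) Let $V$ be an $m\times m$ matrix, $m\le p$, with independent centered entries bounded by $r$ and of variance at most $v$. Then $\|V\|_\op\le C(\sqrt{mv\log p}+r\log p)$ with probability at least $1-p^{-2}$.
\item[(F3)] (Gaussian quadratic forms.) If $g$ is a standard Gaussian vector and $B$ is symmetric, then $g^\T Bg-\tr(B)\le C(\|B\|_F\sqrt y+\|B\|_\op\,y)$ with probability at least $1-e^{-y}$.
\item[(F4)] (Gaussian concentration and Dudley's inequality.) Let $g$ be a standard Gaussian vector, and let $\phi_z$ be real functions indexed by $z\in\RR^K$. Suppose that $\phi_0$ is $l$-Lipschitz and that $\phi_z-\phi_{z'}$ is $l\|z-z'\|$-Lipschitz for all $z,z'$. Then $\sup_{\|z\|\le R}|\phi_z(g)-\EE\phi_z(g)|$ has sub-Gaussian norm at most $Cl(1+R)$.
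\end{enumerate}

\end{document}
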